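# Fan's maximum principle for several positive semi-definite matrices: rounding of dual matrices and the limit of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $A_1,\dots,A_m$ be real positive semi-definite matrices. We consider maximizing $\sum_i \operatorname{tr}(Z_i^TA_iZ_i)$, where the blocks $Z_i$ have prescribed widths and all their columns together are orthonormal. For $m=1$ the maximum is a sum of largest eigenvalues, and it is given exactly by a semi-definite program in a dual matrix. We study how much of this exactness survives for general $m$.

For all widths, rounding the dual matrices recovers more than $0.578$ of the semi-definite value. If every width is at least $k\ge2$, it recovers at least $(1-2/k)^2\cdot 64/(9\pi^2)$. For no $k$ does the relaxation have a ratio better than $64/(9\pi^2)=0.7205\ldots$, and no polynomial-time algorithm has a better ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Thus $64/(9\pi^2)$ is the exact threshold in the limit of wide blocks. For a fixed width a gap remains between the bounds.

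**Key words:** sums of eigenvalues, max characterization, dual matrix, heterogeneous quadratic forms, semi-definite relaxation, hardness of approximation.

**Short title:** Fan's principle for several matrices

## 1 Introduction

Let $f_\kappa(A)$ be the sum of the $\kappa$ largest eigenvalues of a real symmetric $n$ by $n$ matrix $A$. Fan (1949) showed that $f_\kappa(A)$ is the maximum of $\operatorname{tr}(Z^TAZ)$ over $n$ by $\kappa$ matrices with orthonormal columns. Overton and Womersley (1993) based their duality theory on the convex form

$$f_\kappa(A)=\max_{U\in\Phi_{n,\kappa}}\langle A,U\rangle,\qquad \Phi_{n,\kappa}=\{U: 0\le U\le I,\ \operatorname{tr}U=\kappa\}. \tag{1.1}$$

Their Theorem A.6 goes one step further. It splits the columns into two mutually orthogonal blocks, one paired with $A$ and the other with $-A$, and the convex form is again exact. This suggests giving each block its own matrix.

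Let $A_1,\dots,A_m\ge0$, and let $\kappa_1,\dots,\kappa_m$ be positive integers, called *widths*, with sum $\kappa\le n$. Define

$$h=\max\Big\{\sum_{i=1}^m\operatorname{tr}(Z_i^TA_iZ_i):\ Z_i\in\mathbf R^{n\times\kappa_i},\ Z=[Z_1\ \cdots\ Z_m],\ Z^TZ=I\Big\}. \tag{1.2}$$

Replacing each $Z_iZ_i^T$ by a *dual matrix* $U_i$ gives the upper bound

$$r=\max\Big\{\sum_{i=1}^m\langle A_i,U_i\rangle:\ U_i\ge0,\ \operatorname{tr}U_i=\kappa_i,\ \sum_i U_i\in\Phi_{n,\kappa}\Big\}. \tag{1.3}$$

Computing $r$ is a problem of minimizing sums of eigenvalues (Lemma 3.1). The question is how close $r$ is to $h$, and whether any other efficiently computable quantity is closer. Put

$$\alpha=\frac{8}{3\pi},\qquad \beta=\Big(\frac25\Big(1+\frac1{\sqrt5}\Big)\Big)^{1/2},$$

so that $\alpha^2=0.7205\ldots$ and $\beta^2=0.5788\ldots$. In Section 3 it is shown that, for all widths,

$$h\ge\beta^2r\qquad\text{and}\qquad h\ge\alpha^2r-4\sum_i\lambda_1(A_i), \tag{1.4}$$

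and that

$$h\ge(1-2/k)^2\alpha^2r\qquad\text{if every }\kappa_i\ge k\ge2. \tag{1.5}$$

The constants do not depend on $n$ or $m$. Up to an arbitrarily small loss, the bounds are attained by a randomized polynomial-time algorithm.

In Section 4 it is shown that, for each fixed $k\ge1$ and with all widths equal to $k$, the ratio $h/r$ can be less than $\alpha^2+\epsilon$. Moreover, approximating $h$ within a factor $\alpha^2+\epsilon$ is NP-hard under randomized reductions. Hence the worst ratio of (1.3) and the best ratio of any efficient algorithm both tend to $64/(9\pi^2)$ as $k\to\infty$, the latter assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

We do not determine the best constant for any fixed $k$. For $k=1$ it lies between $0.578$ and $0.721$. We expect it to be $\alpha^2$, but have no proof.

Problem (1.2) with unit widths is the problem of *heterogeneous quadratic forms* of Bolla, Michaletzky, Tusnády and Ziermann (1998). Gilman, Burer and Balzano (2025) studied the relaxation (1.3) and gave conditions for it to be exact.

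The guarantees known to us come from the larger class of all positive semi-definite quadratic forms in the entries of $Z$. Cory-Wright and Pauphilet (2025) obtain $1/3$, and observe that the method of Naor, Regev and Vidick (2014) gives $1/(2\sqrt2)$ with a larger relaxation. They report knowing no guarantee specific to (1.2). For the general problem of this type, the little noncommutative Grothendieck problem, Briët, Regev and Saket (2017) showed that exceeding $1/2$ is NP-hard. The first bound in (1.4) passes that value.

Constant-factor results without prescribed widths are due to Tomczak-Jaegermann (1979), in the language of 2-summing norms, and to Kotowski and Oszmaniec (2025), in that of quantum measurements. The constant $64/(9\pi^2)$ also appears in the work of Bandeira, Kennedy and Singer (2016), as the limiting ratio of a relaxation for several independent orthogonal matrices. The sources of the individual techniques are indicated where they are used.

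## 2 Notation

1. All matrices are real. Inequalities between symmetric matrices refer to the positive semi-definite ordering, and eigenvalues are ordered by $\lambda_1\ge\cdots\ge\lambda_n$.
2. $\mathcal O_{n,\kappa}$ is the set of $n$ by $\kappa$ matrices with orthonormal columns, and $\langle A,B\rangle=\operatorname{tr}(AB^T)$.
3. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Thus $\|H\|_*=\max\{\langle Z,H\rangle:\|Z\|\le1\}$. If $H$ is $n$ by $\kappa$, the maximum is attained in $\mathcal O_{n,\kappa}$ at a polar factor of $H$.
4. $\psi(w)=w-1-\log w$ for $w>0$, and $d\omega(s)=(2\pi)^{-1}s^{-3/2}\,ds$ for $s>0$.

Three elementary facts will be used repeatedly. First, $\sqrt x=\int\log(1+sx)\,d\omega(s)$ for $x\ge0$, so

$$\|H\|_*=\int\log\det(I+sHH^T)\,d\omega(s). \tag{2.1}$$

Second, define $\varphi(y)=\min_{w>0}\{\log(1+yw)+\psi(w)\}$. The minimizer is $w=1-\theta$, where $\theta\in[0,1)$ solves $y=\theta/(1-\theta)^2$, and $y\varphi'(y)=\theta$. Integrating by parts twice gives

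$$\int\varphi(s\tau)\,d\omega(s)=\frac{2\sqrt\tau}{\pi}\int_0^1\frac{1-\theta}{\sqrt\theta}\,d\theta=\alpha\sqrt\tau. \tag{2.2}$$

Third, for integers $0\le j\le D$ with $D\geq1$, and for $w>0$,

$$D^je^{-j^2/D}\le\frac{D!}{(D-j)!}\le e\sqrt D\,e^{D\psi(w)}(wD)^j. \tag{2.3}$$

The left inequality follows from $\sum_{i<j}\log(1-i/D)\ge D\int_0^{j/D}\log(1-x)\,dx\ge-j^2/D$. The right one follows from $(wD)^{D-j}/(D-j)!\le e^{wD}$ and $D!\le e\sqrt D\,(D/e)^D$.

## 3 Rounding the dual matrices

Section 3.1 gives the dual of (1.3), and Section 3.2 describes the algorithm. Section 3.3 analyzes it for arbitrary widths and Section 3.4 for wide blocks.

Throughout, $U_1,\dots,U_m$ are feasible for (1.3), and $\rho=\sum_i\langle A_i,U_i\rangle$. If $\kappa<n$, it is convenient to add a block with index $0$, given by

$$\kappa_0=n-\kappa,\qquad U_0=I-\sum_{i\ge1}U_i,\qquad A_0=0. \tag{3.1}$$

With this convention the $U_i$ sum to $I$, the widths sum to $n$, and $\operatorname{tr}U_i=\kappa_i$ for every $i$.

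### 3.1 A min characterization

**Lemma 3.1** *The value of (1.3) is*

$$r=\min_{X=X^T}\Big\{f_\kappa(X)+\sum_{i=1}^m\kappa_i\lambda_1(A_i-X)\Big\}. \tag{3.2}$$

*Moreover there exist $Y\ge0$ and $\nu_1,\dots,\nu_m\ge0$ with $Y+\nu_iI\ge A_i$ and $\operatorname{tr}Y+\sum_{i\ge1}\kappa_i\nu_i=r$.*

**Proof:** By (1.1), the objective in (3.2) is the maximum of

$$\Big\langle X,U-\sum_{i\ge1}U_i\Big\rangle+\sum_{i\ge1}\langle A_i,U_i\rangle$$

over $U\in\Phi_{n,\kappa}$ and $U_i\ge0$ with $\operatorname{tr}U_i=\kappa_i$. This set is compact and convex, so the infimum over $X$ and the maximum may be exchanged (Rockafellar (1970), Corollary 37.3.2). The result is $r$.

The objective is unchanged by adding a multiple of $I$ to $X$, and it is at least $\|X\|$ when $\lambda_n(X)=0$. Hence the minimum is attained.

For a minimizer $X$, let $Y$ be the positive part of $X-\lambda_\kappa(X)I$, and let $\nu_i=\lambda_1(A_i-X)+\lambda_\kappa(X)$. Then $\nu_i\ge\lambda_\kappa(X)-\lambda_n(X)\ge0$ and $\operatorname{tr}Y=f_\kappa(X)-\kappa\lambda_\kappa(X)$. The stated properties follow. ∎

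### 3.2 A model algorithm

For each $i\ge1$, draw $\kappa_i$ random vectors $g$ with $\mathbf E\,gg^T=U_i/\kappa_i$, all independently. Let $H$ be the $n$ by $\kappa$ matrix whose $i$th block has the columns $A_ig$. Output a matrix $Z\in\mathcal O_{n,\kappa}$ with $\langle Z,H\rangle=\|H\|_*$.

Two rules for drawing $g$ will be used.

**Rule 1.** Fix an orthonormal basis of eigenvectors of $U_i$. Take $g$ to be one of them, with probability equal to its eigenvalue divided by $\kappa_i$.

**Rule 2.** Take $g$ to be Gaussian with mean zero.

Write $\operatorname{val}(Z)$ for the objective in (1.2). The following argument goes back to Rietz (1974).

**Lemma 3.2** *For either rule and every $a\in\mathbf R$,*

$$\mathbf E\operatorname{val}(Z)\ge2a\,\mathbf E\|H\|_*-a^2\rho.$$

**Proof:** If $z$ and $g$ belong to the same column of block $i$, then $(z-ag)^TA_i(z-ag)\ge0$. Sum over the columns and take expectations. ∎

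### 3.3 Blocks of arbitrary width

The low moments of the matrix sampled by Rule 1 depend on the $U_i$ in a complicated way. We therefore compare it with a Poisson sample, whose first three moments are exactly scalar.

**Lemma 3.3** *Let $u_v$ be finitely many unit vectors, with weights $p_v\ge0$ satisfying $\sum_vp_vu_vu_v^T=I$. Let $N_v$ be independent Poisson variables with means $p_v$. Let $Y\ge0$ and $\nu_v\ge0$, and let $\hat H$ have $N_v$ columns equal to $(Y+\nu_vI)u_v$ for each $v$. Then*

$$\mathbf E\|\hat H\|_*\ge\beta\Big(\operatorname{tr}Y+\sum_vp_v\nu_v\Big).$$

**Proof:** Put $P_v=u_vu_v^T$ and $W=\sum_vN_vP_v$. Let $G$ have $N_v$ columns equal to $u_v$, and let $J=W^{-1/2}G$, with the inverse taken on the range of $W$. Since $\|J\|\le1$,

$$\|\hat H\|_*\ge\langle J,\hat H\rangle=\langle Y,W^{1/2}\rangle+\sum_v\nu_vN_v\,u_v^TW^{-1/2}u_v.$$

A Poisson variable satisfies $\mathbf E\,N_vF(N_v)=p_v\mathbf E\,F(N_v+1)$. It therefore suffices to prove

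$$\mathbf E\,W^{1/2}\ge\beta I,\qquad \mathbf E\,u^T(W+uu^T)^{-1/2}u\ge\beta\quad\text{for every unit vector }u. \tag{3.3}$$

*A polynomial minorant.* Let $x_\pm=(5\pm\sqrt5)/2$. Let $c(x)=\sum_{j=0}^3c_jx^j$ agree with $x^{-1/2}$ in value and first derivative at both points. The fourth derivative of $x^{-1/2}$ is positive, so $c(x)\le x^{-1/2}$ for $x>0$. The third derivative is negative, so $c_3<0$.

The measure with masses $1/x_\pm$ at $x_\pm$ has moments $1,2,5,15$. The integral of $c$ against it is $x_+^{-3/2}+x_-^{-3/2}$, whose square is $50/125+2/5^{3/2}=\beta^2$. Consequently

$$c_0+2c_1+5c_2+\mu c_3\ge\beta\qquad\text{whenever }\mu\le15. \tag{3.4}$$

*Moments.* Every cumulant of $N_v$ equals $p_v$. Hence $\mathbf EW^j$ is a sum of one term for each partition of $\{1,\dots,j\}$. In that term each part receives an index $v$ with weight $p_v$, and the corresponding projections are multiplied in order.

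A noncrossing partition has a part which is an interval. Summing over its index gives $\sum_vp_vP_v=I$, so by induction the whole term is $I$. The first crossing partition occurs for $j=4$. Thus

$$\mathbf EW=I,\qquad\mathbf EW^2=2I,\qquad\mathbf EW^3=5I,\qquad\mathbf EW^4=14I+K,$$

where $K=\sum_{v,v'}p_vp_{v'}P_vP_{v'}P_vP_{v'}$. For any vector $x$,

$$x^TKx\le\sum_{v,v'}p_vp_{v'}(u_v^Tu_{v'})^2\,\frac{(x^Tu_v)^2+(x^Tu_{v'})^2}{2}=x^Tx,$$

so $K\le I$. Since $W^{1/2}\ge Wc(W)$, the first inequality in (3.3) follows from (3.4).

For the second, expand the powers of $W+uu^T$. The numbers $\mathbf E\,u^T(W+uu^T)^ju$ for $j=0,1,2,3$ are

$$1,\quad2,\quad5,\quad13+\mathbf E(u^TWu)^2.$$

Here $\mathbf E(u^TWu)^2=1+\sum_vp_v(u^Tu_v)^4\le2$. As $u$ lies in the range of $W+uu^T$, the minorant $c$ and (3.4) apply again. ∎

**Theorem 3.4** *Let $A_i\ge0$, with arbitrary widths, and suppose that $\rho\ge(1-\eta)r$. Then Rule 1 gives*

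$$\mathbf E\operatorname{val}(Z)\ge\big(\beta^2-2\sqrt{n\eta}\,\big)r.$$

*In particular $h\ge\beta^2r$.*

**Proof:** By (2.1), appending a column $x$ to a matrix $M$ increases its nuclear norm by

$$\int\log\big(1+s\,x^T(I+sMM^T)^{-1}x\big)\,d\omega(s).$$

This increase is no larger if $M$ has further columns. So the increase from appending several columns is at most the sum of their individual increases.

It follows that replacing one random column of $H$ by a Poisson number, with mean one, of independent copies cannot increase $\mathbf E\|H\|_*$. Do this for each column in turn.

Let $u_v$ run through the chosen eigenvectors of all the $U_i$, including $U_0$. Let $p_v$ be the eigenvalue and $i(v)$ the block. We have shown that $\mathbf E\|H\|_*\ge\mathbf E\|H'\|_*$, where $H'$ has $N_v$ columns equal to $A_{i(v)}u_v$ and the $N_v$ are as in Lemma 3.3. The columns from block $0$ are zero, so including them changes nothing.

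Take $Y$ and $\nu_i$ from Lemma 3.1, put $\nu_0=0$, and let $S_i=Y+\nu_iI-A_i$. Then $0\le S_i\le rI$ and $\sum_i\langle S_i,U_i\rangle=r-\rho\le\eta r$. Define $\hat H$ as in Lemma 3.3 with $\nu_v=\nu_{i(v)}$. Since $\sum_vp_v=n$,

$$\mathbf E\|\hat H-H'\|_*\le\sum_vp_v\|S_{i(v)}u_v\|\le\Big(nr\sum_i\langle S_i,U_i\rangle\Big)^{1/2}\le r\sqrt{n\eta}.$$

Lemma 3.3 now gives $\mathbf E\|H\|_*\ge(\beta-\sqrt{n\eta})r$. Apply Lemma 3.2 with $a=\beta$, using $\rho\le r$. ∎

**Remark:** Using the dual solution to separate the objective into a row term and a column term is taken from Cory-Wright and Pauphilet (2025). The Poisson comparison is a standard device in submodular maximization; see Calinescu, Chekuri, Pál and Vondrák (2011). For the submodularity of spectral functions see Friedland and Gaubert (2013).

### 3.4 Wide blocks

Let $B=(B_i)$ be any family of $n$ by $n$ matrices, one for each block including block $0$, and put $C_i=B_iB_i^T$. Let $\mathcal H(B)$ be the matrix with blocks $\kappa_i^{-1/2}B_i\Gamma_i$, where the $\Gamma_i$ are independent $n$ by $\kappa_i$ standard Gaussian matrices.

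For $B_i=A_iU_i^{1/2}$, this has the distribution of the matrix $H$ of Rule 2, apart from zero columns. Define

$$F(\xi)=\log\det\Big(I+s\sum_i\xi_iC_i\Big),\qquad V_s(B)=\min_{w>0}\Big\{F(w)+\sum_i\kappa_i\psi(w_i)\Big\}. \tag{3.5}$$

The polynomial $e^{F}$ has nonnegative coefficients, so $F$ is convex in the variables $\log\xi_i$. The whole objective in (3.5) is strictly convex and coercive in the variables $\log w_i$. With $R=(I+s\sum_iw_iC_i)^{-1}$, its minimizer is characterized by

$$\theta_i:=\frac{sw_i}{\kappa_i}\langle C_i,R\rangle=1-w_i. \tag{3.6}$$

In particular $w_i=1$ if $B_i=0$. Also $F(w)\ge\operatorname{tr}(I-R)=\sum_i\kappa_i\theta_i$ and $R\le I$. Therefore

$$\sum_i\kappa_i\log\frac1{w_i}\le V_s(B),\qquad 1\le\frac1{w_i}\le1+\frac{s\operatorname{tr}C_i}{\kappa_i}. \tag{3.7}$$

The next lemma says that $V_s$ gives the expected log-determinant with an error of one logarithmic term per block, regardless of the dimension.

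**Lemma 3.5** *Let $w$ be the minimizer in (3.5), and write $\mathcal H=\mathcal H(B)$. Then*

$$V_s(B)-2\sum_i\log\frac1{w_i}\ \le\ \mathbf E\log\det(I+s\mathcal H\mathcal H^T)\ \le\ V_s(B)+\sum_i\log(e\sqrt{\kappa_i}).$$

**Proof:** Let $p_j\ge0$ be the coefficient of $\prod_iy_i^{j_i}$ in $\det(I+\sum_iy_iC_i)$. If a random vector $x$ has $\mathbf E\,xx^T=C$, then

$$\mathbf E\det(M+xx^T)=(1+\partial_y)\det(M+yC)\big|_{y=0}.$$

Applying this to every column, as in Marcus, Spielman and Srivastava (2015), gives

$$\mathbf E\det(I+s\mathcal H\mathcal H^T)=\sum_{j:\,j_i\le\kappa_i}p_j\prod_i\frac{\kappa_i!}{(\kappa_i-j_i)!}\Big(\frac s{\kappa_i}\Big)^{j_i}.$$

The upper bound follows from (2.3) and Jensen's inequality.

For the lower bound, let $y=(y_i)$ be an independent standard Gaussian vector, with $y_i\in\mathbf R^{\kappa_i}$, and put $\xi_i=\|y_i\|^2/\kappa_i$. Given $y$, the vector $\mathcal Hy$ is Gaussian with covariance $\sum_i\xi_iC_i$. Evaluating $\mathbf E\exp(-s\|\mathcal Hy\|^2/2)$ in the two possible orders gives

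$$\mathbf E\det(I+s\mathcal H\mathcal H^T)^{-1/2}=\mathbf E\,e^{-F(\xi)/2}.$$

By convexity and (3.6),

$$F(\xi)\ge F(w)+\sum_i\kappa_i\theta_i\log(\xi_i/w_i).$$

The $\xi_i$ are independent. With $a=\kappa_i/2$, the variable $a\xi_i$ has the gamma distribution with shape $a$. Hence

$$\mathbf E(\xi_i/w_i)^{-a\theta_i}=(aw_i)^{a\theta_i}\,\frac{\Gamma(aw_i)}{\Gamma(a)}.$$

The function $\log\Gamma(x)-x\log x+x$ has derivative at least $-1/x$. Integrating from $aw_i$ to $a$, and using $\theta_i=1-w_i$, shows that the logarithm of the last expectation is at most $-a\psi(w_i)+\log(1/w_i)$. Therefore

$$-2\log\mathbf E\det(I+s\mathcal H\mathcal H^T)^{-1/2}\ge V_s(B)-2\sum_i\log\frac1{w_i}.$$

By Jensen's inequality, the left side is at most $\mathbf E\log\det(I+s\mathcal H\mathcal H^T)$. ∎

**Lemma 3.6** *Let $\mathcal N(B)=\int V_s(B)\,d\omega(s)$. For every family $B$,*

$$\mathcal N(B)\ge\alpha\sum_i\langle B_i,U_i^{1/2}\rangle.$$

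**Proof:** Write $\|B\|_F^2=\sum_i\|B_i\|_F^2=\tau n$.

We first show that $\mathcal N$ is a seminorm. Replace $B_i$ by $B_i\otimes I_N$ and $\kappa_i$ by $N\kappa_i$, and call the resulting Gaussian matrix $\mathcal H_N(B)$. This multiplies $V_s$ by $N$ and leaves $w$ unchanged. By Lemma 3.5,

$$N^{-1}\mathbf E\log\det(I+s\mathcal H_N\mathcal H_N^T)\to V_s(B).$$

By concavity the left side is at most $n\log(1+s\tau)$, which is integrable against $\omega$. Dominated convergence and (2.1) give

$$\mathcal N(B)=\lim_{N\to\infty}N^{-1}\mathbf E\|\mathcal H_N(B)\|_*.$$

Since $\mathcal H_N(B)$ is linear in $B$, this is a seminorm.

Next take all the $w_i$ equal in (3.5). The widths sum to $n$, so concavity gives $V_s(B)\le n\varphi(s\tau)$. By (2.2),

$$\mathcal N(B)\le\alpha\sqrt n\,\|B\|_F. \tag{3.8}$$

Let $B^\circ=(U_i^{1/2})$. Since $\sum_iU_i=I$ and $\operatorname{tr}U_i=\kappa_i$, the common value of $w_i$ which defines $\varphi(s)$ satisfies (3.6) for $B^\circ$. Hence $\mathcal N(B^\circ)=\alpha n$, and $\|B^\circ\|_F^2=n$. For $\epsilon>0$, the triangle inequality and (3.8) give

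$$\alpha n\le\alpha\sqrt n\,\|B^\circ-\epsilon B\|_F+\epsilon\,\mathcal N(B).$$

Comparing the terms of first order in $\epsilon$ completes the proof. ∎

**Theorem 3.7** *Let $A_i\ge0$. For arbitrary widths, Rule 2 gives*

$$\mathbf E\operatorname{val}(Z)\ge\alpha^2\rho-4\sum_{i}\lambda_1(A_i).$$

*If $\kappa_1,\dots,\kappa_m\ge k\ge2$, it also gives*

$$\mathbf E\operatorname{val}(Z)\ge(1-2/k)^2\alpha^2\rho.$$

**Proof:** Take $B_i=A_iU_i^{1/2}$. Lemma 3.6 gives $\mathcal N(B)\ge\alpha\rho$. By (2.1) and Lemma 3.5,

$$\mathbf E\|H\|_*\ge\mathcal N(B)-2\sum_{i\ge1}\int\log\frac1{w_i(s)}\,d\omega(s).$$

Block $0$ contributes nothing because $B_0=0$.

Since $\operatorname{tr}C_i\le\kappa_i\lambda_1(A_i)^2$, the second part of (3.7) bounds the $i$th integral by $\lambda_1(A_i)$. Lemma 3.2 with $a=\alpha$ gives the first claim.

If all the widths are at least $k$, the first part of (3.7) bounds the sum of the integrals by $\mathcal N(B)/k$. Then $\mathbf E\|H\|_*\ge(1-2/k)\alpha\rho$, and Lemma 3.2 with $a=(1-2/k)\alpha$ gives the second claim. ∎

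Taking optimal $U_i$ completes the proofs of (1.4) and (1.5). The program (1.3) can be solved to any fixed or inverse polynomial relative accuracy in polynomial time. Both theorems therefore give randomized polynomial-time algorithms, with an arbitrarily small additional loss.

**Remark:** The function $V_s$ is familiar as a deterministic equivalent in random matrix theory; see Wagner, Couillet, Debbah and Slock (2012). It is also a capacity in the sense of Gurvits (2008). Bandeira, Boedihardjo and van Handel (2023) give general comparisons between Gaussian matrices and their free models. Lemma 3.5 uses the block structure to obtain an explicit relative error $2/k$.

For $m=1$, the set $\Phi_{n,\kappa}$ is the convex hull of the matrices $ZZ^T$ (Fillmore and Williams (1971)). The following substitute holds for several blocks.

**Corollary 3.8** *Let $c=\beta^2$, or let $c=(1-2/k)^2\alpha^2$ if all widths are at least $k\ge2$. For any $U_1,\dots,U_m$ feasible for (1.3), there is a random $Z\in\mathcal O_{n,\kappa}$ with $\mathbf E\,Z_iZ_i^T\ge cU_i$ for $i=1,\dots,m$.*

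**Proof:** Consider the families $(Y_i)$ such that $Y_i\le\mathbf E\,Z_iZ_i^T$ for all $i$, for some random $Z$. They form a closed convex set. A functional strictly separating $(cU_i)$ from this set would be given by matrices $A_i\ge0$, and would give $h<cr$. ∎

## 4 The limit of approximation

Both negative results come from one construction. Section 4.1 gives the random matrix estimate behind it, Section 4.2 describes the instances, and Section 4.3 draws the conclusions.

The scheme follows Feige's (1998) reduction for covering problems. His systems of partitions are replaced here by independent random orthonormal bases.

### 4.1 Sums of random orthogonal matrices

**Lemma 4.1** *For every $\epsilon>0$ there is $\delta\in(0,1)$, and for every $L'$ there is $D_0$, with the following property. Let $\mathcal B$ be a finite set, $D\ge D_0$ and $n=D|\mathcal B|$. For $b\in\mathcal B$ and $1\le\sigma\le L'$, let $M_{b\sigma}$ be fixed $D$ by $n$ matrices with*

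$$\|M_{b\sigma}\|_F^2\le\delta D,\qquad\sum_{b,\sigma}\|M_{b\sigma}\|_F^2=\tau n,\qquad\tau\le4.$$

*Let the $O_{b\sigma}$ be independent and Haar distributed on $SO(D)$. Let $H$ be the $n$ by $n$ matrix with block rows $\sum_\sigma O_{b\sigma}M_{b\sigma}$. Then*

$$\mathbf E\|H\|_*\le(\alpha\sqrt\tau+\epsilon)n.$$

**Proof:** Changing the sign of the first column of one $O_{b\sigma}$ changes $\|H\|_*$ by at most $2\sqrt D$. All such changes together amount to at most $2L'n/\sqrt D$. We may therefore use Haar measure on the full orthogonal group.

Put $C_{b\sigma}=M_{b\sigma}^TM_{b\sigma}$. Let $p_j\ge0$ be the coefficient of $\prod y_{b\sigma}^{j_{b\sigma}}$ in $\det(I+\sum y_{b\sigma}C_{b\sigma})$. Write $j_b=\sum_\sigma j_{b\sigma}$ and $|j|=\sum_bj_b$. We claim that

$$\mathbf E\det(I+sH^TH)=\sum_{j:\,j_b\le D}p_js^{|j|}\prod_b\Big[\frac{D!}{(D-j_b)!}\prod_\sigma\frac{(D-j_{b\sigma})!}{D!}\Big]. \tag{4.1}$$

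The determinant is the sum, over sets $R$ of rows, of $s^{|R|}$ times the squared norm of the exterior product of those rows. Expand each row over $\sigma$. A term is then specified by disjoint row sets $R_{b\sigma}$ and by column sets $S_{b\sigma}$ of the same sizes $j_{b\sigma}$. Up to sign, it is the product of the corresponding minors of the $O_{b\sigma}$, times the exterior product of the rows $S_{b\sigma}$ of the matrices $M_{b\sigma}$.

Distinct minors of a Haar orthogonal matrix are orthogonal in $L^2$, as one sees by changing the sign of a row or column. A minor of order $l$ has mean square $\binom Dl^{-1}$. For each $b$ there are $D!/((D-j_b)!\prod_\sigma j_{b\sigma}!)$ choices of the row sets. By the Cauchy–Binet formula, the sum of the squared norms over the $S_{b\sigma}$ is $p_j$. This proves (4.1).

Let $w\le1$ be the minimizer defining $\varphi(s\tau)$. By (2.3), the bracket in (4.1) is at most

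$$e\sqrt D\,e^{D\psi(w)}\,w^{j_b}\prod_\sigma\exp(j_{b\sigma}^2/D).$$

Put $\mu=e^2s\delta$. For $0\le l\le D$ we have

$$\exp(l^2/D)\le e^{\mu l}+e^{2l-\mu D},$$

as one checks by separating the cases $l\le\mu D$ and $l>\mu D$. Expanding the product bounds (4.1) by

$$\big(e\sqrt D\big)^{|\mathcal B|}e^{n\psi(w)}\sum_{\mathcal T}e^{-\mu D|\mathcal T|}\det\Big(I+swe^\mu\sum_{b,\sigma}C_{b\sigma}+swe^2\sum_{(b,\sigma)\in\mathcal T}C_{b\sigma}\Big),$$

where $\mathcal T$ runs over all sets of pairs $(b,\sigma)$.

The last sum inside the determinant increases it by a factor of at most $\exp(se^2\delta D|\mathcal T|)=e^{\mu D|\mathcal T|}$. Without that sum, the determinant is at most $(1+swe^\mu\tau)^n$. Jensen's inequality therefore gives

$$\frac1n\mathbf E\log\det(I+sH^TH)\le\varphi(s\tau)+e^2s\delta+\frac{L'\log2+\log(e\sqrt D)}{D}. \tag{4.2}$$

Since $\mathbf E\|H\|_F^2=\tau n$, the left side is also at most $\log(1+4s)$. Choose a compact interval in $(0,\infty)$ outside which $\log(1+4s)$ has $\omega$-integral at most $\epsilon/4$. On that interval use (4.2), choosing first $\delta$ small and then $D$ large. The result follows from (2.1) and (2.2). ∎

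### 4.2 A family of instances

A *label cover instance* is a biregular bipartite graph with a map $\pi_{ab}:\{1,\dots,L\}\to\{1,\dots,L'\}$ on each edge. Its sides are $\mathcal A$, of degree $d$, and $\mathcal B$, of degree $q$. Labels $\ell(a)$ and $\sigma(b)$ *satisfy* the edge $ab$ if $\pi_{ab}(\ell(a))=\sigma(b)$. The *value* is the largest fraction of edges satisfied by one labeling.

Fix such an instance, a width $k$, and an integer $T\ge L$. Put

$$D=qTk,\qquad n=D|\mathcal B|=dTk|\mathcal A|.$$

Regard $\mathbf R^n$ as the direct sum of one copy of $\mathbf R^D$ for each $b\in\mathcal B$. Let the $O_{b\sigma}$ be as in Lemma 4.1. Denote the columns of $O_{b\sigma}$, placed in the $b$th copy, by $o_{b\sigma}(a,t,j)$. Here $a$ is a neighbor of $b$, $t$ is a residue modulo $T$, and $1\le j\le k$.

Let $\Omega$ be an orthogonal matrix of order $d$ whose entries have squares at most $2/d$. For example, one may take the entries $d^{-1/2}(\cos(2\pi xy/d)+\sin(2\pi xy/d))$. For each $a$, index the rows of $\Omega$ by the neighbors of $a$.

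There is one block of width $k$ for each triple $i=(a,t,\chi)$ with $1\le\chi\le d$, so that $\kappa=n$. Define the unit vectors

$$u_{i\ell j}=\sum_{b\sim a}\Omega_{b\chi}\,o_{b,\pi_{ab}(\ell)}(a,t+\ell,j),\qquad1\le\ell\le L,\quad1\le j\le k. \tag{4.3}$$

Let $Q_i$ be the $n$ by $Lk$ matrix with these columns, and let $A_i=Q_iQ_i^T$. The shift by $\ell$ ensures that different columns of $Q_i$ involve different columns of the matrices $O_{b\sigma}$.

**Theorem 4.2** *If the label cover instance has value $1$, then $h\ge n$.*

*Conversely, for every $\epsilon>0$ there is $\eta>0$ such that the following holds. If the value is at most $\eta$, and $D\ge\max\{|\mathcal B|,D_1\}$ for a suitable $D_1=D_1(\epsilon,k,L,L')$, then $h\le(\alpha^2+\epsilon)n$ with probability at least $0.9$.*

**Proof:** Suppose that a labeling satisfies every edge. For each $a$, the vectors $u_{i,\ell(a),j}$ with $i=(a,t,\chi)$ are obtained by an orthogonal transformation from the vectors $o_{b,\sigma(b)}(a,t,j)$. As $a$ varies they form an orthonormal basis. Using them as the columns of the $Z_i$ gives $h\ge n$.

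For the converse put $\epsilon'=\epsilon/12$. Take $\delta$ from Lemma 4.1 for $\epsilon'$, and let $\eta=\delta(\epsilon'/8)^2$.

We use the following concentration inequality (Meckes (2019), Theorem 5.17). If a function on a product of copies of $SO(D)$ is $\Lambda$-Lipschitz for the Frobenius metric, then it exceeds its mean by $x$ with probability at most

$$\exp\big(-(D-2)x^2/(24\Lambda^2)\big). \tag{4.4}$$

*Step 1: the norms of the $Q_i$.* The off-diagonal entries of $Q_i^TQ_i$ have mean square at most $1/D$. Thus $\mathbf E\|Q_i\|\le(1+Lk/\sqrt D)^{1/2}\le3/2$ for large $D$. The function $\|Q_i\|$ is $1$-Lipschitz, and there are at most $D^2$ blocks. By (4.4), with probability at least $0.95$ we have $\|Q_i\|\le2$ for all $i$.

*Step 2: fixed coefficients.* Fix $Lk$ by $k$ matrices $\Xi_i$ with $\|\Xi_i\|\le2$. Let $H(\Xi)$ have the blocks $Q_i\Xi_i$, and put $\|\Xi\|_F^2=\sum_i\|\Xi_i\|_F^2\le4n$.

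By (4.3), the block rows of $H(\Xi)$ have the form $\sum_\sigma O_{b\sigma}M_{b\sigma}$. The $M_{b\sigma}$ depend only on $\Xi$, and $\sum_{b,\sigma}\|M_{b\sigma}\|_F^2=\|\Xi\|_F^2$.

Let $\Xi_i^\ell$ consist of the $k$ rows of $\Xi_i$ with label $\ell$, and put

$$x_{a\ell}=\frac1{dTk}\sum_{t,\chi}\|\Xi^\ell_{(a,t,\chi)}\|_F^2,\qquad y_{b\sigma}=\frac{\|M_{b\sigma}\|_F^2}{D}.$$

Then $\sum_\ell x_{a\ell}\le4$. The bound on the entries of $\Omega$ gives

$$y_{b\sigma}\le\frac2q\sum_{a\sim b}\ \sum_{\ell:\,\pi_{ab}(\ell)=\sigma}x_{a\ell},$$

and hence $\sum_\sigma y_{b\sigma}\le8$.

Label each $a$ at random, choosing $\ell$ with probability at least $x_{a\ell}/4$. Label each $b$ by a maximizer of $y_{b\sigma}$. The expected fraction of satisfied edges is at least the average over $b$ of $\max_\sigma y_{b\sigma}/8$, so this average is at most $\eta$. It follows that $\sum_{b,\sigma}y_{b\sigma}^2\le64\eta|\mathcal B|$, and so

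$$\sum_{(b,\sigma):\,y_{b\sigma}>\delta}\|M_{b\sigma}\|_F^2\le\frac{64\eta n}{\delta}=\epsilon'^2n.$$

Since $\|\cdot\|_*\le\sqrt n\,\|\cdot\|_F$, these pairs contribute at most $\epsilon'n$ to $\mathbf E\|H(\Xi)\|_*$. Lemma 4.1 applies to the remaining pairs. Thus

$$\mathbf E\|H(\Xi)\|_*\le\alpha\sqrt n\,\|\Xi\|_F+2\epsilon'n. \tag{4.5}$$

*Step 3: all coefficients.* For fixed $\ell$, the coefficient vectors in (4.3) are orthonormal as $i$ and $j$ vary. The matrix formed by stacking all the $M_{b\sigma}$ is therefore a sum of $L$ matrices of norm at most $2$. Hence $\|H(\Xi)\|_*$ is a $2L\sqrt n$-Lipschitz function of the $O_{b\sigma}$.

By (4.4), it exceeds its mean by $\epsilon'n$ with probability at most $\exp(-(D-2)\epsilon'^2n/(96L^2))$.

The admissible families $\Xi$ have a net, with mesh $\epsilon'$ in the norm $\max_i\|\Xi_i\|$, of size at most $(1+4/\epsilon')^{Lkn}$. For large $D$, with probability at least $0.95$, no member of the net has such an excess.

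When all $\|Q_i\|\le2$, moving to the nearest member of the net changes $\|H(\Xi)\|_*$ by at most $2\epsilon'n$, and $\|\Xi\|_F$ by at most $\epsilon'\sqrt n$. So, with probability at least $0.9$, Step 1 holds and every admissible $\Xi$ satisfies

$$\|H(\Xi)\|_*\le\alpha\sqrt n\,\|\Xi\|_F+6\epsilon'n.$$

Finally let $Z$ be feasible for (1.2), and take $\Xi_i=Q_i^TZ_i$, which is admissible. Then $\operatorname{val}(Z)=\|\Xi\|_F^2=\langle Z,H(\Xi)\rangle$. Hence

$$\operatorname{val}(Z)\le2\|H(\Xi)\|_*-\|\Xi\|_F^2\le(\alpha^2+12\epsilon')n.$$

∎

### 4.3 The gap of the relaxation and hardness

**Theorem 4.3** *For every $k\ge1$ and $\epsilon>0$ there are positive semi-definite matrices $A_i$, with all widths equal to $k$ and $\kappa=n$, for which $0<h\le(\alpha^2+\epsilon)r$.*

**Proof:** Let $\mathcal B$ consist of one vertex with $q$ neighbors, so that $d=1$ and $D=n$. Let the maps $\pi_{ab}$ be injective with disjoint ranges. The value is $1/q$. For large $q$ and $T$, Theorem 4.2 gives $h\le(\alpha^2+\epsilon/2)n$ with probability at least $0.9$.

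Put $S=L^{-1}\sum_iA_i$. This is $L^{-1}$ times a sum of $qL$ independent projections, each of rank $n/q$ and mean $I/q$. Thus $\mathbf E\|S-I\|_F^2\le n/L$. So there is an outcome satisfying both the bound on $h$ and $\|S-I\|_F\le2\sqrt{n/L}$.

Let $R$ be obtained by applying the function $\max\{x,1\}^{-1/2}$ to $S$, and put $U_i=L^{-1}RA_iR$. Then $\sum_iU_i\le I$ and $\operatorname{tr}U_i\le k$. Adding suitable nonnegative multiples of $I-\sum_iU_i$ makes these matrices feasible for (1.3), without decreasing the objective.

Let $u$ run over the $nL$ vectors in (4.3). Then

$$r\ge\frac1L\sum_u(u^TRu)^2\ge\frac{(\operatorname{tr}RS)^2}{n}.$$

Also $\operatorname{tr}RS\ge n-\sqrt n\,\|S-I\|_F\ge(1-2/\sqrt L)n$. Taking $L$ large completes the proof. ∎

For the last result we use the following consequence of the PCP theorem and parallel repetition (Arora et al. (1998), Raz (1998); for the biregular form see Feige (1998)). For every $\eta>0$ there are constants $L,L',d,q$ for which it is NP-hard to distinguish label cover instances of value $1$ from those of value at most $\eta$.

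**Theorem 4.4** *Fix $k\ge1$ and $\epsilon>0$. Consider rational positive semi-definite matrices $A_i$, with all widths equal to $k$ and $\kappa=n$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, with probability at least $2/3$ on every such input, a number between $(\alpha^2+\epsilon)h$ and $h$.*

**Proof:** Take $\eta$ from Theorem 4.2 for $\epsilon/2$. Apply the construction of Section 4.2 with $D$ bounded by a polynomial in $|\mathcal B|$.

Generate rational approximations to the $Q_i$, accurate enough to change $h$ by less than $\epsilon n/10$. Inverse polynomial accuracy suffices, so this takes randomized polynomial time. The resulting matrices $Q_iQ_i^T$ are positive semi-definite.

If the value is $1$, a successful run of the algorithm returns at least $(\alpha^2+0.9\epsilon)n$; we may assume here that $\alpha^2+\epsilon\le1$. If the value is at most $\eta$, then with probability at least $0.9$ a successful run returns at most $(\alpha^2+0.6\epsilon)n$. Repeating the procedure distinguishes the two cases with bounded error. ∎

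Theorems 3.7, 4.3 and 4.4 together identify $64/(9\pi^2)$ as the limiting ratio for wide blocks. The ratio of the relaxation (1.3) tends to this value as $k\to\infty$, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$ no efficient method improves on it.
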